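# Budget Learning with Exponentially Small Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In budget learning, a small local model answers the queries it can and passes the rest to a large cloud classifier. It pays in two ways: by its *usage* $\beta$, the fraction of queries passed on, and by its *leakage* $\lambda$, which bounds the fraction answered wrongly. We ask at what rate the two can be exchanged when the size of the local model is fixed.

We answer this for monotone clouds on the $n$-cube and for convex clouds in $n$-dimensional Gaussian space. In both cases, the least VC dimension of a local class is
$$\exp\widetilde\Theta\Big(\min\Big\{n,\ \frac{\sqrt n}{\beta}\log\Big(1+\frac\beta\lambda\Big)\Big\}\Big).$$
Thus, for $0<\alpha<1/2$, a VC dimension that permits error about $n^{-\alpha}$ without the cloud permits error $\exp(-n^{\alpha-o(1)})$ if the cloud is called on 1% of the inputs. For monotone clouds, class-weighted least squares attains the bound, and we determine the degree it needs up to a constant factor. For the larger class of clouds with influence at most $\sqrt n$, there is no such gain.

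## 1 Introduction

A device that cannot hold an accurate classifier can either be wrong sometimes, or ask a server sometimes. Gangrade, Acar and Saligrama [GAS20] model the second option with brackets. The device stores two simple functions $h^-\le g\le h^+$ that enclose the cloud classifier $g$, and it contacts the cloud only where they differ. The central question of their theory is which complex classes have small brackets drawn from a class of low VC dimension.

That question concerns exact brackets, but their algorithm and experiments let $g$ leak out of the bracket on a small set. The reported numbers show a pattern. As the target error falls from 2% to 1% to 0.5%, usage rises through $0.299, 0.387, 0.457$ on MNIST and through $0.214, 0.294, 0.363$ on CIFAR [GAS20, Table 2]. Each halving of the error costs roughly the same amount of usage. Three points do not establish a law, but they suggest a question:

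> *For a local class of a given VC dimension, what is the exchange rate between usage and leakage?*

If the device could tell exactly where it would err, it could trade mistakes for cloud calls one for one. If its mistakes were scattered unpredictably, halving them would mean sending away half of all inputs. The answer therefore measures how well a small model can locate its own errors.

#### Our Contributions

Two of the examples in [GAS20] are built from thresholds and from convex polygons. We study their high-dimensional counterparts, monotone functions and convex sets. For both, we determine the trade-off between usage, leakage and VC dimension up to logarithmic factors in the exponent (Theorem 1). Up to these factors, at VC dimension $d$ each halving of the leakage costs $\sqrt n/\log d$ in usage.

The upper bounds come from smoothings of $g$ that err in only one direction. A smoothed function is exponentially close to a low-degree polynomial. Smoothing then costs only usage, and leakage arises only from the exponentially small truncation error.

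For monotone clouds, the Lagrangian program of [GAS20] finds such brackets when run with the square loss and polynomial features. We determine its worst-case value up to a constant factor (Theorem 2). Finally, we show that bounded influence, the property normally used to learn monotone functions, does not yield the gain (Theorem 6).

#### Related Work

*Approximation without a cloud.* Monotone functions can be approximated to error $\lambda$ in degree $O(\sqrt n/\lambda)$ [BT96], and learning them needs $\exp\Omega(\min\{n,\sqrt n/\lambda\})$ examples [BCO+15, Bla24]. Gaussian convex sets can be learned in time $n^{O(\sqrt n/\lambda^2)}$ [KOS08]; see [PSW26] for the agnostic case. This is the line $\beta=0$ of our problem. Our contribution is the regime $\lambda\ll\beta$, where we beat the lower bound for every cloud-free method.

*Exact one-sided approximation* is the line $\lambda=0$. Monotone functions have lower approximating DNFs of size $2^{n-\Omega(\sqrt n)}$ [BHST14], and convex sets have sandwiching polynomials of degree $\widetilde O(n^5)$ [KSV26], both at constant accuracy. Testing either property with one-sided error takes $2^{\Omega(n)}$ samples [Bla24, CFSS17].

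*Selective and reliable learning* [EW10, KKM12, KT14, GKS21] also trade abstentions against errors. These works give learning guarantees for, or relative to, a given class. We ask how small the approximating class can be. We know of no earlier determination of this trade-off for monotone functions or convex sets.

*Techniques.* Smoothing followed by truncation is standard [FKV20, PSW26]. The one-sided noise operator and its spectrum appear in [ABGM14, Lif20]. Our surface area estimate adapts Nazarov's proof [Naz03] of Ball's theorem [Bal93]. The hard instances are versions of the random DNFs of [Tal96, BBL98] and the random polytopes of [Naz03, KOS08, DS19]. The device of revealing terms to the learner follows [BBL98].

## 2 Definitions and Formulations

Classifiers are $\{0,1\}$-valued and logarithms are natural. The letters $c,C$ denote positive absolute constants, and $n$ always exceeds an absolute constant. The notation $\widetilde\Theta$ hides powers of $\log n$. As in [GAS20], we suppress measurability issues.

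### 2.1 Leaky Brackets

**Definition 1.** Given a cloud $g$ and a probability measure $\mu$, the *usage*, *leakage* and *error* of a pair $(h^-,h^+)$ are
$$\mathsf{Use}=\mu(h^-\ne h^+),\qquad \mathsf{Leak}=\mu(h^->g)+\mu(h^+<g),\qquad \mathsf{Err}=\mu(h^-=h^+\neq g).$$

Note that $\mathsf{Err}\le\mathsf{Leak}$. In the terms of [GAS20], a pair of leakage $\lambda$ is a $2\lambda$-approximate bracket containing $g$.

**Definition 2.** For a class $\mathcal G$ of clouds and a measure $\mu$, let $d_{\mathcal G}(\beta,\lambda)$ be the least VC dimension of a class $\mathcal H$ such that every $g\in\mathcal G$ has a pair $h^-,h^+\in\mathcal H$ with $\mathsf{Use}\le\beta$ and $\mathsf{Leak}\le\lambda$.

We consider three classes.

- $\mathsf{Mon}$ consists of the coordinatewise nondecreasing functions on $\{-1,1\}^n$, under the uniform measure.
- $\mathsf{Cvx}$ consists of the indicators of convex subsets of $\mathbb R^n$, under the standard Gaussian measure $\gamma$.
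- $\mathsf{Inf}$ consists of the functions on the uniform cube with total influence $\sum_i\Pr(g(x)\ne g(x^{\oplus i}))\le\sqrt n$. Here $x^{\oplus i}$ is $x$ with bit $i$ flipped. This class contains $\mathsf{Mon}$.

### 2.2 The Main Result

Define
$$Q=Q(\beta,\lambda):=\min\Big\{n,\ \frac{\sqrt n}{\beta}\log\Big(1+\frac\beta\lambda\Big)\Big\},$$
with the limiting values $Q(0,\lambda)=\min\{n,\sqrt n/\lambda\}$ and $Q(\beta,0)=n$.

**Theorem 1.** *Let $0\le\beta\le1/2$ and $0\le\lambda\le10^{-4}$.*

*(i) (Monotone clouds)* $\quad cQ\le\log d_{\mathsf{Mon}}(\beta,\lambda)\le CQ\log(en/Q)$.

*(ii) (Convex clouds) If $\beta+\lambda\ge1/n$, then* $\quad cQ\le\log d_{\mathsf{Cvx}}(\beta,\lambda)\le CQ\log^4n$.

For example, usage $0.01$ with leakage $1/n$ needs $\log d=\widetilde\Theta(\sqrt n)$. Setting *either* allowance to zero raises this to $\widetilde\Theta(n)$.

## 3 Theoretical Properties

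This section explains the bounds and states their refinements. All proofs are in Appendix A.

### 3.1 Monotone Clouds

Up to normalisation, the population form of the training objective of [GAS20], with square loss and multiplier $\xi$, is
$$\mathsf L_\xi(g,p):=\mathbb E[g(1-p)^2]+\xi\,\mathbb E[(1-g)p^2].$$
By Markov's inequality, $h^-=\mathbf 1\{p>1/2\}$ satisfies
$$\mu(h^-<g)\le4\mathsf L_\xi(g,p),\qquad \mu(h^->g)\le4\mathsf L_\xi(g,p)/\xi.\tag{1}$$
Let $\mathsf R_k(\xi):=\max_{g\in\mathsf{Mon}}\min_{\deg p\le k}\mathsf L_\xi(g,p)$. This value grows only logarithmically in the multiplier.

**Theorem 2.** *For all $k\ge1$ and $\xi\ge1$,*
$$\mathsf R_k(\xi)\le\frac{\sqrt n\,\log(e\xi)}{k}.$$
*Conversely, if $k\le n/1600$, then $\mathsf R_k(\xi)\ge c\min\{1,\sqrt n\log(e\xi)/k\}$.*

At $\xi=1$, the upper bound is the Fourier tail bound of [BT96]. For larger $\xi$, we average $g$ over random points slightly *below* $x$. The average vanishes wherever $g$ does, so the heavily weighted term sees only the truncation error.

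It is desirable that the local class not depend on the measure. The discretisation used in [Bla24] achieves this among product measures.

**Proposition 3.** *For $\beta,\lambda$ as in Theorem 1(ii), there is one class $\mathcal H$ on $\mathbb R^n$, with $\log\mathrm{vc}(\mathcal H)\le CQ\log^{3/2}n$, that attains usage $\beta$ and leakage $\lambda$ for every monotone $g:\mathbb R^n\to\{0,1\}$ and every product measure with atomless marginals.*

### 3.2 Convex Clouds

A convex set has no common downward direction, so we use Gaussian blurs instead. Let $f(x)=\max_i(\langle a_i,x\rangle-b_i)$, with finitely many distinct unit vectors $a_i$, and suppose that the sets $K_t:=\{f\le t\}$ are bounded. For a standard Gaussian vector $Z$, put
$$P_{\sigma,t}(x):=\Pr(x+\sigma Z\in K_t).$$
If $i$ attains the maximum at $x$, then $f(x+\sigma Z)\ge f(x)+\sigma\langle a_i,Z\rangle$. With $\Phi$ the normal distribution function, this gives
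$$P_{\sigma,t}(x)\le\Phi\big((t-f(x))/\sigma\big).\tag{2}$$
So $P_{\sigma,0}(x)>1/2$ certifies that $x\in K_0$.

A small value of the blur does not certify that $x\notin K_0$, since $x$ may lie in a thin part of $K_0$. For this we compare two blurs. Convexity gives $f(x+\sigma Z)\le\frac23f(x)+\frac13f(x+3\sigma Z)$, and hence
$$x\in K_0\ \Longrightarrow\ P_{3\sigma,3t}(x)\le P_{\sigma,t}(x)\quad\text{for all }t.\tag{3}$$
A violation of this inequality certifies that $x\notin K_0$. The test resembles difference-of-Gaussians edge detection [MH80]. The next lemma will show that most points receive one of the two certificates.

**Lemma 4.** *For all $\sigma>0$ and $t\in\mathbb R$,*
$$\gamma\{x\in K_t: P_{\sigma,t}(x)<1/2\}\le100\big(n^{-1/2}+\sigma^2\sqrt{n\log n}\big).$$

The main term is essentially the square of the noise sensitivity bound $O(\sigma n^{1/4})$ of [KOS08]. This is why convex clouds have the same dependence on $\beta$ as monotone ones.

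### 3.3 Lower Bounds

The hard clouds are random unions of tiny sets, or their complements. Given sets $(C_a)_{a\in\mathcal A}$ and a finite measure $\nu$ on $\mathcal A$, let $\Pi$ be a Poisson process with intensity $\nu$. Put
$$g_\Pi(x):=\mathbf 1\Big\{x\in\bigcup_{a\in\Pi}C_a\Big\},\qquad I(x):=\nu\{a:x\in C_a\}.$$

**Lemma 5.** *Let $0<\lambda\le\beta/1600$ and $\eta=40\lambda/\beta$. Suppose that $\mu(C_a)\le\kappa$ for all $a$, and that $\mu(\eta\le I\le1)\ge3\beta/2$. Suppose also that, with probability at least $1-\lambda$, the cloud $g_\Pi$ has a pair in $\mathcal H$ with $\mathsf{Use}\le\beta$ and $\mathsf{Err}\le\lambda$. Then*
$$\mathrm{vc}(\mathcal H)+1\ge c\lambda^2/\kappa.$$

The proof applies unchanged to a gate and a predictor drawn from $\mathcal H$, so gating cannot improve on Theorem 1.

We apply the lemma to monotone conjunctions and to halfspaces. For these, $\log I$ varies by about $\beta\log(1/\kappa)/\sqrt n$ across a band of mass about $\beta$. The lemma tolerates a variation of about $\log(\beta/\lambda)$, and equating the two gives $Q$.

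Without monotonicity or convexity, $I$ can be constant. Then even sending half of the inputs to the cloud is of little use.

**Theorem 6.** *Let $\beta,\lambda$ be as in Theorem 1, and let $Q_0=\min\{n,\sqrt n/\lambda\}$. Then*
$$cQ_0\le\log d_{\mathsf{Inf}}(\beta,\lambda)\le CQ_0\log(en/Q_0).$$

## 4 Directions for Future Work

*Logarithmic factors.* Theorem 2 is tight up to constants, but Theorem 1 is not. Can a local class other than polynomials attain $\log d=O(Q)$ for monotone clouds?

*Training for convex clouds.* Our outer approximation intersects $O(\log n)$ polynomial threshold functions built from the sets $K_t$. We have not shown that a convex surrogate finds it.

*Other clouds.* Our local classes are far smaller than the cloud classes, but they are still exponential in $\sqrt n$. The networks in [GAS20] are not assumed monotone or convex, so our results do not explain their measurements. It would be useful to know which trained networks admit one-sided smoothings.

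# Appendix

## A Proofs

### A.1 Standard Tools and a Reduction

Write $u^{\le k}$ for the orthogonal projection of $u$ onto polynomials of degree at most $k$. Besides the Pinsker and Efron–Stein inequalities, we use the following results.

- *Ehrhard's inequality* [Ehr83]. The map $K\mapsto\Phi^{-1}(\gamma(K))$ is concave under Minkowski combinations of convex sets.
- *Prékopa's theorem* [Pré73]. If $v$ is convex, then $r\mapsto\gamma(v\le r)$ is log-concave.
- *Gaussian isoperimetry* [OD14]. If $\gamma(S)\ge1/2$, then the $r$-neighbourhood of $S$ has measure at least $\Phi(r)$.
- *Ball's theorem* [Bal93], in integrated form. The points within distance $r$ of the boundary of a convex set have measure at most $Cn^{1/4}r$.
- *Hypercontractivity* [OD14]. On the cube, $\|p\|_4\le3^{k/2}\|p\|_2$ if $\deg p\le k$. Dually, $\|u^{\le k}\|_2\le3^{k/2}\|u\|_{4/3}$.
- *Uniform convergence* [VW96]. For a class of sets of VC dimension at most $d\ge1$ and $m$ samples, the expected largest gap between empirical and true mass is at most $C\sqrt{d/m}$.

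**It suffices to prove Theorem 1 and Proposition 3 for $\lambda\le\beta/1600$.** Indeed, if $\lambda>\beta/1600$, then
$$d(1600\lambda,\lambda)\le d(\beta,\lambda)\le d(\lambda/2,\lambda/3200).$$
The first inequality is monotonicity. For the second, replace $(h^-,h^+)$ by $(h^-,h^-)$. The new pair has no usage, and its leakage is at most $\mathsf{Use}+\mathsf{Err}$ of the old one. The three values of $Q$ agree up to constant factors, because
$$\frac1{\beta+\lambda}\le\frac1\beta\log\Big(1+\frac\beta\lambda\Big)\le\frac1\lambda.$$
After this reduction, the hypothesis $\beta+\lambda\ge1/n$ may be replaced by $\beta\ge n^{-2}$.

When $0<\lambda\le\beta/1600$, both $\log(\beta/\lambda)$ and $1/\beta$ are at least $2$, so their sum is at most their product. Hence
$$\log(1/\lambda)\le\beta^{-1}\log(\beta/\lambda).\tag{4}$$

### A.2 Upper Bounds for Monotone Clouds

**Proof of the upper bound in Theorem 2.** If the bound is at least $1$, take $p=0$. Otherwise let $\delta=\log\xi/(2k)\le1/2$.

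Obtain $y$ from $x$ by overwriting each coordinate with $-1$ independently with probability $\delta$. Let $G(x)=\mathbb E[g(y)\mid x]$. Monotonicity gives $0\le G\le g$.

For uniform $x$, the law $\pi$ of $y$ is the product measure with coordinate means $-\delta$. Its KL divergence from $\mu$ is at most $n\delta^2$. By Pinsker's inequality,
$$\mathbb E(g-G)=\mathbb E_\mu g-\mathbb E_\pi g\le\delta\sqrt{n/2}.$$

Let $\phi_i(y)=(y_i+\delta)/\sqrt{1-\delta^2}$. The products of these functions form an orthonormal basis of $L^2(\pi)$, so we may write $g=\sum_Sc_S\prod_{i\in S}\phi_i$. We have $\mathbb E[\phi_i(y)\mid x]=\rho x_i$, where $\rho^2=\frac{1-\delta}{1+\delta}\le e^{-2\delta}$. Therefore
$$G(x)=\sum_S\rho^{|S|}c_S\prod_{i\in S}x_i.$$

Let $D_ig\in\{0,1\}$ be the increase in $g$ when coordinate $i$ goes from $-1$ to $1$, and let $\theta=\sqrt{1-\delta^2}/2$. With the other coordinates fixed, the coefficient of $\phi_i$ in $g$ is $\theta D_ig$. Thus $\sum_{S\ni i}c_S^2=\theta^2\,\mathbb E_\pi D_ig=\theta c_{\{i\}}$. Summing over $i$ and using Cauchy–Schwarz,
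$$\sum_S|S|c_S^2\le\theta\sqrt{n\operatorname{Var}_\pi g}\le\sqrt n/4.$$

Take $p=G^{\le k}$. Then
$$\varepsilon:=\mathbb E(G-p)^2\le e^{-2\delta k}\frac{\sqrt n}{4k}=\frac{\sqrt n}{4k\xi}.$$
Since $G=0$ wherever $g=0$, we have $\mathbb E[(1-g)p^2]\le\varepsilon$. Also,
$$\mathbb E[g(1-p)^2]\le\mathbb E(g-p)^2\le2\,\mathbb E(g-G)+2\varepsilon.$$
Together these give $\mathsf L_\xi(g,p)\le\frac{\sqrt n}k\big(\frac{\log\xi}{\sqrt2}+\frac34\big)\le\frac{\sqrt n}{k}\log(e\xi)$. ∎

**Proof of the upper bound in Theorem 1(i).** Obtain $h^-$ from (1), using the minimising polynomial of degree at most $k$. Do the same for the monotone function $1-g(-x)$, obtaining $h$, and put $h^+(x)=1-h(-x)$. Then
$$\mathsf{Leak}\le8\mathsf R_k(\xi)/\xi,\qquad\mathsf{Use}\le\mu(h^-\ne g)+\mu(h^+\ne g)\le16\mathsf R_k(\xi).\tag{5}$$

Suppose $Q<n$. Take $\xi=\beta/\lambda$ and $k=\lceil16\sqrt n\log(e\xi)/\beta\rceil$, so that $Q\le k\le20Q$. Then (5) gives usage at most $\beta$ and leakage at most $\lambda$. If $k\le n$, polynomial threshold functions of degree $k$ have VC dimension at most $(en/k)^k$, as required.

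If $k>n$ or $Q=n$, use the class of all functions. It has $\log\mathrm{vc}\le n\le20Q$. ∎

**Proof of Proposition 3.** Let $r=\lceil\log_2(2n/\beta)\rceil=O(\log n)$. Cut each axis into $2^r$ intervals of equal mass. Let $g_-\le g\le g_+$ be the minimum and maximum of $g$ on each resulting cell.

By monotonicity, each line of cells in the direction $(1,\dots,1)$ contains at most one cell with $g_-\ne g_+$. There are at most $n2^{r(n-1)}$ such lines. Hence $\mu(g_-\ne g_+)\le n2^{-r}\le\beta/2$.

Both $g_-$ and $g_+$ are monotone functions of the $rn$ binary digits of the cell index, and these digits are uniform. Approximate $g_-$ from below and $g_+$ from above as in (5), with $\xi=\beta/\lambda$ and $k=\lceil32\sqrt{rn}\log(e\xi)/\beta\rceil$. If $Q=n$, represent them exactly instead. The pair has usage at most $\beta$ and leakage at most $\lambda$.

For fixed cut points, the class used has VC dimension $d_0$ with $\log d_0=O(Q\log^{3/2}n)$. Let $\mathcal H$ be the union of these classes over all cut points. It labels $m$ points in at most $(m+1)^{n2^r+d_0}$ ways, which gives the stated bound. ∎

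### A.3 Upper Bound for Convex Clouds

We keep the notation of §3.2 and write $A(t)=\gamma(K_t)$. We need Lemma 4 and the following estimate. Both are proved after the main argument.

**Lemma 7.** *The function $A$ is absolutely continuous, and for almost every $t$ with $A(t)>0$,*
$$A'\le1+\sqrt{2A}\,\big(n\log(1/A)\big)^{1/4}\le2n^{1/4}.$$

**Proof of the upper bound in Theorem 1(ii).** First suppose $Q\ge n/\log^3n$. Cut $[-n,n]^n$ into cubes of side $n^{-4}$, and treat its exterior as one more cell. Unions of cells form a class with $\log\mathrm{vc}=O(n\log n)=O(Q\log^4n)$. Bracket a convex set between the union of the cells it contains and the union of the cells it meets. There is no leakage, and by Ball's theorem the usage is $O(n^{1/4-7/2})\le\beta$.

Now suppose $Q<n/\log^3n$. Then $\beta\ge n^{-1/2}\log^3n$, and (4) gives $\lambda\ge e^{-\sqrt n}$.

If $\gamma(g=1)\le\lambda$, take $h^\pm=0$. Otherwise choose a bounded polytope $K_0=\{f\le0\}$ whose indicator differs from $g$ on a set of measure at most $\lambda/2$. It suffices to attain usage $\beta$ and leakage $\lambda/2$ for $K_0$.

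We have $\gamma(K_0)\ge\lambda/2>e^{-n/2}\ge\gamma(|x|>2\sqrt n)$, so $K_0$ meets the ball $\{|x|\le2\sqrt n\}$. Since $f$ is 1-Lipschitz, $f\le4\sqrt n$ on that ball.

*The scores.* Let
$$s=\frac1n,\qquad T=\{s,2s,4s,\dots\}\cap(0,4\sqrt n],\qquad\sigma^2=\frac{10^{-4}\beta}{\sqrt n\log^{3/2}n},\qquad\tau=\frac1{20n}.$$
Note that $|T|+1\le3\log n$ and $\Phi(s/(3\sigma))\ge\frac12+2\tau$. Define
$$G_0=P_{\sigma,0}-\tfrac12,\qquad G_t=P_{3\sigma,3t}-P_{\sigma,t}\quad(t\in T).$$
By (2) and (3),
$$G_0\le0\text{ outside }K_0,\qquad G_t\le0\text{ on }K_0\text{ for all }t\in T.\tag{6}$$

*Most points are certified with a margin.* Let $N_1$ be the union of the following sets:

- $\{|x|>2\sqrt n\}$ and $\{|f|\le s\}$;
- $\{x\in K_{-s}:P_{\sigma,-s}(x)<1/2\}$;
- $\{x\in K_{2t}:P_{3\sigma,2t}(x)<1/2\}$ for each $t\in T$.

By Lemmas 4 and 7,
$$\gamma(N_1)\le e^{-n/2}+4n^{-3/4}+300\log n\,\big(n^{-1/2}+9\sigma^2\sqrt{n\log n}\big)\le(0.27+o(1))\beta\le\beta/2.$$
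Since $f$ is 1-Lipschitz, Gaussian isoperimetry shows that $P_{\sigma',t}(x)\ge1/2$ implies $P_{\sigma',t+r}(x)\ge\Phi(r/\sigma')$ for all $r,\sigma'>0$.

Let $x\notin N_1$. If $x\in K_0$, then $x\in K_{-s}$ and $P_{\sigma,-s}(x)\ge1/2$. Hence $P_{\sigma,0}(x)\ge\Phi(s/\sigma)$, and so $G_0(x)\ge2\tau$.

If $x\notin K_0$, then $t<f(x)\le2t$ for some $t\in T$. By (2), $P_{\sigma,t}(x)\le1/2$. Also $P_{3\sigma,2t}(x)\ge1/2$, so $P_{3\sigma,3t}(x)\ge\Phi(t/(3\sigma))$. Hence $G_t(x)\ge2\tau$.

*Truncation.* Let $\rho=(1+\sigma^2)^{-1/2}$. The function $P_{\sigma,t}$ is the image of $y\mapsto\mathbf 1\{y/\rho\in K_t\}$ under the Ornstein–Uhlenbeck operator that multiplies the degree-$j$ Hermite component by $\rho^j$. Therefore
$$\|P_{\sigma,t}-P_{\sigma,t}^{\le k}\|_2\le(1+\sigma^2)^{-k/2}.$$
The same bound holds for $P_{3\sigma,3t}$.

Put $p_t=G_t^{\le k}$ for $t\in T\cup\{0\}$, and let $N_2$ be the set where $|p_t-G_t|\ge\tau$ for some such $t$. By Markov's inequality,
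$$\gamma(N_2)\le12\tau^{-2}(1+\sigma^2)^{-k}\log n\le\lambda/2$$
for $k=\lceil C\sigma^{-2}\log(n/\lambda)\rceil$. Since $\log(n/\lambda)\le\log(\beta/\lambda)+2\log n$, we have $k=O(Q\log^{5/2}n)$.

*The bracket.* Let
$$h^-=\mathbf 1\{p_0>\tau\},\qquad h^+=\prod_{t\in T}\mathbf 1\{p_t\le\tau\}.$$
By (6), $h^-\le\mathbf 1_{K_0}\le h^+$ outside $N_2$. By the margin bounds, all three functions agree outside $N_1\cup N_2$. So the leakage is at most $\lambda/2$ and the usage is at most $\beta$.

Both functions are intersections of at most $3\log n$ halfspaces in the space of monomials of degree at most $k$. This space has dimension at most $(n+1)^k$. The class of such intersections therefore has $\log\mathrm{vc}=O(k\log n)=O(Q\log^{7/2}n)$. ∎

**Proof of Lemma 7.** Since $|\nabla f|=1$ almost everywhere, the coarea formula shows that $A$ is absolutely continuous, and that $A'(t)$ is almost everywhere the Gaussian surface area $S$ of $K_t$.

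Let facet $i$ of $K_t$ have Gaussian area $S_i$, and put $h_i=b_i+t$. The outward prism over this facet has measure $S_iM(h_i)$, where
$$M(h)=\int_0^\infty e^{-uh-u^2/2}\,du.$$
The prisms have disjoint interiors, so $\sum_iS_iM(h_i)\le1$.

The Mills ratio $M$ is convex and decreasing, and $M(h)\ge1/(1+h)$ for $h\ge0$. Put $J=\sum_iS_ih_i$ and $J_+=\max\{J,0\}$. Jensen's inequality gives $S\,M(J/S)\le1$. Hence $S\le1+J_+/S$, and so $S\le1+\sqrt{J_+}$.

By the divergence theorem, $J=\int_{K_t}(n-|x|^2)\,d\gamma$. For $\theta>0$,
$$\int e^{\theta(n-|x|^2)}\,d\gamma=e^{n\theta}(1+2\theta)^{-n/2}\le e^{n\theta^2}.$$
Jensen's inequality on $K_t$ then gives $Ae^{\theta J/A}\le e^{n\theta^2}$. Optimising over $\theta$ yields $J\le2A\sqrt{n\log(1/A)}$, which proves the first bound. The second follows from $4A^2\log(1/A)\le1$. ∎

**Proof of Lemma 4.** Subtracting a constant from $f$, we may take $t=0$. We may also assume $A(0)>0$. Let $\epsilon=n^{-1/2}+\sigma^2\sqrt{n\log n}$, and define
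$$v(x)=-\sigma\,\Phi^{-1}(P_{\sigma,0}(x)),\qquad H(r)=\gamma(v\le r).$$
Ehrhard's inequality, applied to the sets $(K_0-x)/\sigma$, shows that $v$ is convex. By (2), $v\ge f$. So $H\le A$, and the quantity to be bounded is $A(0)-H(0)$. Both $A$ and $H$ are log-concave by Prékopa's theorem.

Let $\zeta$ be a standard normal scalar. For $F\in\{A,H\}$, put
$$V_F=\mathbb E\Big(\sqrt{F(\sigma\zeta)}-\sqrt{F(-\sigma\zeta)}\Big)^2.$$
Log-concavity gives $F(0)\ge\sqrt{F(r)F(-r)}$. Expanding the square,
$$\mathbb EF(\sigma\zeta)\le F(0)+V_F/2.\tag{7}$$

By Lemma 7, the function $\sqrt{\max\{A,n^{-1/2}\}}$ is $2(n\log n)^{1/4}$-Lipschitz. It exceeds $\sqrt A$ by at most $n^{-1/4}$. Therefore
$$V_A\le2n^{-1/2}+32\sigma^2\sqrt{n\log n}\le32\epsilon.$$

Let $X\sim\gamma$ be independent of $Z$. The law of $X+\sigma Z$ has KL divergence $\frac n2(\sigma^2-\log(1+\sigma^2))\le n\sigma^4/4$ from $\gamma$. By Pinsker's inequality,
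$$\mathbb EH(\sigma\zeta)=\mathbb E\,\Phi(-v(X)/\sigma)=\Pr(X+\sigma Z\in K_0)\ge A(0)-\epsilon.\tag{8}$$
Combining this with (7) for $F=A$ gives $\mathbb E(A-H)(\sigma\zeta)\le17\epsilon$.

Since $(\sqrt A-\sqrt H)^2\le A-H$ and $(a+b+c)^2\le3(a^2+b^2+c^2)$,
$$V_H\le3(V_A+17\epsilon+17\epsilon)\le198\epsilon.$$
Finally, (7) for $F=H$ and (8) give $H(0)\ge A(0)-\epsilon-99\epsilon$. ∎

### A.4 Lower Bounds

**Proof of Lemma 5.** Let $d=\mathrm{vc}(\mathcal H)+1$. Draw $m=\lceil Cd/\lambda^2\rceil$ points from $\mu$, independently of $\Pi$, and label them by $g_\Pi$.

For fixed $\Pi$, the sets $\{h^-\ne h^+\}$ and $\{h^-=h^+\ne g_\Pi\}$ form a class of VC dimension $O(d)$. For large $C$, the largest gap $\Delta$ between their empirical and true masses has $\mathbb E\Delta\le\lambda/2$.

Using only the labelled sample, choose a pair that minimises the empirical value of $\max\{\mathsf{Use}-\beta,\mathsf{Err}-\lambda\}$. When a pair as in the hypothesis exists, the true value for the chosen pair is at most $2\Delta$. Hence the chosen pair satisfies
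$$\mathbb E\,\mathsf{Use}\le\beta+2\lambda,\qquad\mathbb E\,\mathsf{Err}\le3\lambda.\tag{9}$$

Suppose, for a contradiction, that $m\kappa\le1/30$. Let $\mathcal A_0$ be the set of $a$ for which $C_a$ contains a sample point. The sample points and $\Pi\cap\mathcal A_0$ determine the chosen pair. Conditionally on them, the rest of $\Pi$ is a Poisson process on $\mathcal A\setminus\mathcal A_0$ with intensity $\nu$.

Fix $x$ with $\eta\le I(x)\le1$, and let $I_0(x)=\nu\{a\in\mathcal A_0:x\in C_a\}$. Then $\mathbb EI_0(x)\le m\kappa I(x)$. Call $x$ *hidden* if $I_0(x)\le I(x)/2$ and no $a\in\Pi\cap\mathcal A_0$ has $x\in C_a$. By Markov's inequality, $x$ is hidden with probability at least $1-3m\kappa\ge0.9$.

For hidden $x$, the conditional probability that $g_\Pi(x)=1$ is
$$1-e^{-(I(x)-I_0(x))}\in[\eta/4,\,1-1/e].$$
So either local answer at $x$ is wrong with conditional probability at least $\eta/4$. Therefore
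$$\mathbb E\,\mathsf{Err}\ge\frac\eta4\Big(0.9\cdot\frac{3\beta}2-\beta-2\lambda\Big)>3\lambda,$$
contradicting (9). Thus $m>1/(30\kappa)$, which proves the lemma. ∎

The next lemma supplies the instances.

**Lemma 8.** *Let $1\le w\le n/16$ be an integer and let $0<\alpha\le1/2$. Consider either of the following families:*

*(a) on the cube, $C_a=\{x:x_i=1\text{ for all }i\in a\}$, for the $w$-subsets $a$ of $[n]$;*

*(b) in Gaussian space, $C_a=\{x:\langle a,x\rangle>\sqrt w\}$, for unit vectors $a$.*

*Then $\mu(C_a)\le e^{-w/2}$, and some multiple $\nu$ of the uniform measure on the index set $\mathcal A$ satisfies*
$$\mu\big(e^{-128w\alpha/\sqrt n}\le I\le1\big)\ge3\alpha/2.$$
*In case (a), moreover, $\nu(\mathcal A)\le2.2^w$.*

**Proof.** The masses are $2^{-w}$ and $\Phi(-\sqrt w)$, and both are at most $e^{-w/2}$.

Let $R(x)$ be the number of coordinates equal to $1$ in case (a), and $|x|^2$ in case (b). By Chebyshev's inequality, with probability at least $3/4$ it lies in $[n/2-\sqrt n,n/2+\sqrt n]$ or $[n-3\sqrt n,n+3\sqrt n]$ respectively.

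Cut this interval into $\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$ equal pieces. Some piece $[R_1,R_2]$ has probability at least $3\alpha/2$. Its length is at most $8\alpha\sqrt n$ in case (a) and $24\alpha\sqrt n$ in case (b).

The intensity $I$ is a nondecreasing function of $R$. Scale $\nu$ so that the maximum of $I$ on this piece is $1$. It remains to bound the variation of $\log I$ on the piece.

*(a)* Here $I$ is proportional to $\binom Rw$. For $j\ge R_1$,
$$\binom{j+1}w\Big/\binom jw=1+\frac w{j+1-w}\le e^{8w/n}.$$
So $\log I$ varies by at most $64w\alpha/\sqrt n$. If $j$ is the largest integer in the piece, then
$$\nu(\mathcal A)=\binom nw\Big/\binom jw\le\Big(\frac{n-w}{j-w}\Big)^w\le2.2^w.$$

*(b)* Here $I$ is proportional to $\psi(\sqrt{w/R})$, where
$$\psi(s)=\int_s^1(1-u^2)^{\frac{n-3}2}\,du=\frac12(1-s^2)^{\frac{n-1}2}\int_0^1\frac{y^{(n-3)/2}}{\sqrt{1-y+s^2y}}\,dy.$$
The second form comes from substituting $1-u^2=(1-s^2)y$. Let $s_i^2=w/R_i$, so that $s_2^2\le s_1^2\le1/2$. Since $R_1\ge n/2$,
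$$\log\frac{\psi(s_2)}{\psi(s_1)}\le\log\frac{s_1}{s_2}+\frac n2\log\frac{1-s_2^2}{1-s_1^2}\le(1+4w)\frac{R_2-R_1}n\le\frac{120w\alpha}{\sqrt n}.\qquad∎$$

**Proof of the lower bounds in Theorem 1.** Raising $\beta$ or $\lambda$ can only lower $d$. If $\beta<n^{-1/2}$, raise the parameters to $\beta=n^{-1/2}$ and $\lambda=\beta/1600$. Otherwise, if $\log(\beta/\lambda)>8\beta\sqrt n$, raise $\lambda$ until equality holds. In both cases $Q$ remains equal to $n$, and $\lambda\le\beta/1600$ still holds.

We may therefore assume that $q:=\sqrt n\log(\beta/\lambda)/\beta$ satisfies $14\sqrt n\le q\le8n$. Also $q\ge Q/2$.

Apply Lemma 8 with $\alpha=\beta$ and $w=\lfloor q/256\rfloor$. Then
$$e^{-128w\beta/\sqrt n}\ge\sqrt{\lambda/\beta}\ge40\lambda/\beta=\eta.$$
In case (a), $g_\Pi$ is monotone. In case (b), $1-g_\Pi$ is the indicator of a convex set, and complementing a local class preserves its VC dimension. In both cases, Lemma 5 and (4) give
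$$\log(d+1)\ge w/2-2q/\sqrt n-C.$$
Hence $\log d\ge cQ$. ∎

**Proof of the lower bound in Theorem 2.** The value $\mathsf R_k(\xi)$ is nonincreasing in $k$ and nondecreasing in $\xi$. So we may assume $k\ge\sqrt n$ and $\log(e\xi)\le k/\sqrt n$.

By the symmetry $(g,p)\mapsto(1-g(-x),1-p(-x))$, it suffices to find a monotone $g$ for which
$$\mathsf L'(g,p):=\mathbb E\big[(1-g)p^2+\xi g(1-p)^2\big]$$
is large for every $p$ of degree at most $k$.

Apply Lemma 8(a) with $w=100k$ and $\alpha=\sqrt n\log(e\xi)/(128w)$. Let $\bar g=\mathbb E_\Pi g_\Pi=1-e^{-I}$. On a set of measure at least $3\alpha/2$, we have $1/(e\xi)\le I\le1$. There, both $1-\bar g$ and $\xi\bar g$ are at least $1/(2e)$. Since $p^2+(1-p)^2\ge1/2$,
$$\mathsf L'(\bar g,p)\ge\frac{3\alpha}{8e}\ge\frac\alpha8\quad\text{for every }p.\tag{10}$$

Each $a$ lies in $\Pi$ independently, with probability at most $\nu\{a\}$. Adding $a$ changes $g_\Pi$ by the indicator of a set of measure at most $2^{-w}$. By hypercontractivity, this changes $g_\Pi^{\le2k}$ by at most $9^k2^{-3w/2}$ in squared norm. The Efron–Stein inequality, summed over Fourier coefficients, gives
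$$\mathbb E_\Pi\big\|(g_\Pi-\bar g)^{\le2k}\big\|_2^2\le2.2^w\,9^k\,2^{-3w/2}\le e^{-22k}.$$
Fix a realisation $g$ with $\|(g-\bar g)^{\le2k}\|_2\le e^{-11k}$.

If $\mathsf L'(g,p)>1$, there is nothing to prove. Otherwise $\|p-g\|_2\le1$, so $\|p\|_2$ and $\|1-p\|_2$ are at most $2$. The polynomial $u=\xi(1-p)^2-p^2$ has degree at most $2k$, and hypercontractivity gives $\|u\|_2\le8\xi3^k$. Since $\xi\le e^k$,
$$|\mathsf L'(g,p)-\mathsf L'(\bar g,p)|=|\mathbb E(g-\bar g)u|\le8e^{-8k}\le\alpha/16.$$
With (10), this gives $\mathsf L'(g,p)\ge\alpha/16=c\sqrt n\log(e\xi)/k$. ∎

**Proof of Theorem 6.** For $g\in\mathsf{Inf}$, the Fourier formula for influence gives $\sum_S|S|\hat g(S)^2\le\sqrt n/4$. So $\mathbf 1\{g^{\le k}>1/2\}$ differs from $g$ on a set of measure at most $\sqrt n/k$, and equals $g$ if $k=n$. Using it for both $h^-$ and $h^+$, with $k=\lceil Q_0\rceil$, proves the upper bound.

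For the lower bound, we may assume $\beta=1/2$ and $\lambda\ge n^{-1/2}$. Let $\eta=80\lambda$ and $w=\lfloor\sqrt n/(4\eta)\rfloor\le n$. Let the $C_a$ be the $2^w$ subcubes that fix the first $w$ coordinates, and give each one $\nu$-mass $\eta$. Then $I\equiv\eta$.

By Chebyshev's inequality, $\Pi$ has more than $2\eta2^w$ points with probability at most $1/(\eta2^w)\le\lambda$. Otherwise, the total influence of $g_\Pi$ is at most $2w\,\mu(g_\Pi=1)\le4w\eta\le\sqrt n$, so $g_\Pi\in\mathsf{Inf}$.

Lemma 5 now gives $d+1\ge c\lambda^22^w\ge c2^w/n$. Hence $\log d\ge cQ_0$. ∎
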